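# A Short Proof of the Asymptotic Representations of General Depth-Based Trimmed Means and Trimmed Scatter Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2026) showed that depth-based trimmed means and trimmed scatter matrices with a fixed trimming proportion are asymptotically linear and normal. The assumptions are that the sample depth and the sample radius function are asymptotically linear, that the depth regions lie in a Donsker class, and that the radius, density and weight are sufficiently regular. We give a shorter proof in the same setting, where the depth is continuously distributed and the regions are bounded and star-shaped. We state the uniformity that the original conditions leave implicit. The proof uses one expansion at nonrandom depth levels, applied both to the trimmed sum and to the number of retained observations. It needs no limit theorem for the sample depth quantile.

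## Keywords

Data Depth, Multivariate Trimmed Mean, Trimmed Scatter Matrix, Asymptotic Representation, Empirical Process

## 1. Introduction and Preliminaries

Discarding the most outlying observations is a standard way to make estimates of location and scatter robust. In $\mathbb R^d$, these observations can be selected by a depth function $D(x)=D_F(x)\ge0$, which is large near the center of the distribution $F$ and small far from it [1]. The inner regions and central regions of $D$ are

$$I(\alpha)=\{x:D(x)\ge\alpha\},\qquad C(q)=I(\alpha(q)),\qquad \alpha(q)=\sup\{\alpha:F(I(\alpha))\ge q\}.$$

With the deepest point as origin, the radius function is

$$r(\alpha,u)=\inf\{s\ge0:su\notin I(\alpha)\},\qquad u\in S^{d-1}.$$

Means with smooth depth weights were studied by Dümbgen [2], Massé [3], and Zuo, Cui, and He [4]. Trimming is harder, because the movement of the boundary contributes to the limit. Nolan [5] expanded the sample radius function of the halfspace depth. Means trimmed at a fixed depth level were treated by Zuo [6] for the projection depth, and by Massé [7] and Wang [8] for the halfspace depth. Cholaquidis, Fraiman, Moreno, and Perera [9] used Hadamard differentiability for general depths, at a fixed level and with a smoothed empirical distribution.

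Wang [10, Theorem 2] fixed the trimming proportion instead, so that the trimming level is a sample quantile of estimated depths. The proof in [10] is the only one we know. It imports the asymptotic representation of that quantile from [11, Theorem 4] and expands the boundary at the resulting random level. It then identifies the quantile contribution through separately computed derivative formulas.

In this paper, we avoid all three steps. We expand a trimmed sum only at nonrandom levels. With a constant integrand, the same expansion counts the retained observations. The count places the sample central region between two regions whose trimmed sums are already known and nearly equal. To handle the estimated weights, we write them as integrals of indicators of depth regions, so that the Donsker condition applies to them directly.

The individual devices are classical. Comparison with nonrandom levels on the $n^{-1/2}$ scale is the idea of Ghosh's proof [12] of the Bahadur representation. Rounding to a grid is Le Cam's discretization; see [13, Section 5.7]. The representation of the weights is the layer-cake formula. The use of polar coordinates for the boundary term follows [6] [10].

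Section 2 gives the definitions and conditions, and Section 3 states the results. The proofs are in the **Appendix**.

Throughout, $X,X_1,X_2,\dots$ are independent with distribution $F$, $F_n$ is the empirical distribution of $X_1,\dots,X_n$, and $\nu_n=\sqrt n(F_n-F)$. Replacing $F$ by $F_n$ gives $D_n$, $I_n$, $C_n$ and $r_n$. We write $Gh=\int h\,dG$, $1_A$ for an indicator, and $du$ for surface measure on $S^{d-1}$. A prime denotes a transpose and a superscript $(1)$ a derivative. Outer probability is used where necessary.

## 2. Definitions and Conditions

Fix $p\in(0,1)$ and a weight function $w$. For a continuous function $h$ with scalar, vector or matrix values, let

$$\theta_h(q)=\frac{F[h\,w(D)1_{C(q)}]}{l_0(q)},\qquad l_0(q)=F[w(D)1_{C(q)}].$$

The choice $h(x)=x$ gives the trimmed mean $\mu_F(q)$, and $h(x)=xx'$ gives a matrix $\Delta_F(q)$. The trimmed scatter matrix is $\Sigma_F(q)=\Delta_F(q)-\mu_F(q)\mu_F(q)'$. The sample versions are $\theta_{h,n}$, $\mu_n$, $\Delta_n$ and $\Sigma_n$. Put $a=\alpha(p)$ and $C=C(p)$.

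We work in the setting used in [10]:

- The origin is the deepest point, with depth $\alpha^*$, and $D$ vanishes at infinity.
- The distribution function $F_D$ of $D(X)$ is continuous, and $a=F_D^{-1}(1-p)$.
- The radius functions describe the regions. That is, for $\alpha$ near $a$, the sets $I(\alpha)$ and, with probability tending to one, $I_n(\alpha)$ are star-shaped about the origin.

Thus $0<a<\alpha^*$ and $F(C(q))=q$. Moreover, $a$ is both the largest and the smallest solution of $F_D(\alpha)=1-p$, so $\alpha(q)\to a$ as $q\to p$.

The conditions of [10] are as follows.

**(C₁)** The depth is affine invariant, and $\sqrt n(D_n(x)-D(x))=\nu_n\varphi(x,\cdot)+o_p(1)$ uniformly in $x$.

**(C₂)** The derivative $\partial r/\partial\alpha$ is continuous, and $\sqrt n(r_n(\alpha,u)-r(\alpha,u))=\nu_n\psi(\cdot,\alpha,u)+o_p(1)$, where $\psi$ is continuous in $\alpha$.

**(C₃)** Almost surely, all $I(\alpha)$ and $I_n(\alpha)$ with $0<\alpha<\alpha^*$ belong to one Donsker class $\mathcal D$.

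**(C₄)** Near $\partial C$, $F$ has a density $f$ that is continuous and positive.

**(C₅)** The weight $w$ is positive on $[a,\alpha^*]$ and continuously differentiable on an open interval containing $[a,\alpha^*]$.

As usual, the kernels $\varphi$ and $\psi$ are jointly measurable, and square integrable in the variable on which $\nu_n$ acts. We center them in that variable, which affects neither the conditions nor the conclusions. We abbreviate

$$\rho(u)=r(a,u),\qquad b_u=\rho(u)u,\qquad m(u)=f(b_u)\rho(u)^{d-1},\qquad \psi_u=\psi(\cdot,a,u).$$

The first two conditions need a precise reading. In [10], (C₁) is verified through uniform weak convergence of the depth process, and the proof uses the consequence

$$\varepsilon_n:=\sup_x|D_n(x)-D(x)|=O_p(n^{-1/2}).\tag{1}$$

We likewise regard (1) as part of (C₁).

The proof in [10] uses (C₂) uniformly in $u$ at a random level tending to $a$, and replaces that level by $a$ in $\psi$. We take the continuity of $\partial r/\partial\alpha$ to be joint in $(\alpha,u)$. Of the expansion we use only the nonrandom, pointwise case: for each $u$ and each nonrandom sequence $\alpha_n\to a$,

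$$\sqrt n\,(r_n(\alpha_n,u)-r(\alpha_n,u))=\nu_n\psi_u+o_p(1).\tag{2}$$

By Chebyshev's inequality, (C₂) gives (2) when its remainder is locally uniform in $\alpha$ and its continuity is understood in $L^2(F)$. Proposition 1 below covers the reading in which (C₂) is asserted only at each fixed $(\alpha,u)$.

## 3. Asymptotic Distributions

When $\theta_h$ is differentiable at $p$, put $g=h-\theta_h(p)$ and

$$\begin{aligned}\Lambda_h(x)=\frac1{l_0(p)}\Big\{&g(x)w(D(x))1_C(x)+\int_C g(y)w^{(1)}(D(y))\varphi(y,x)\,dF(y)\\&+\int_{S^{d-1}}g(b_u)w(D(b_u))m(u)\psi_u(x)\,du\\&-l_0(p)\theta_h^{(1)}(p)\Big[1_C(x)+\int_{S^{d-1}}m(u)\psi_u(x)\,du\Big]\Big\}.\end{aligned}\tag{3}$$

The four terms in braces are $l_1,\dots,l_4$ of [10] when $h(x)=x$, and $k_1,\dots,k_4$ when $h(x)=xx'$. Denote $\Lambda_h$ in these two cases by $l$ and $\tilde k$, and let

$$k(x)=\tilde k(x)-\mu_F(p)l(x)'-l(x)\mu_F(p)'.$$

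**Theorem 1** (Wang [10, Theorem 2]). *Assume the setting and the conditions (C₁)–(C₅) of Section 2, read as in (1) and (2). Let $p\in(0,1)$ be such that the derivatives $\mu_F^{(1)}(p)$ and $\Delta_F^{(1)}(p)$ occurring in $l$ and $k$ exist. Then:*

1) $\displaystyle\mu_n(p)-\mu_F(p)=\frac1n\sum_{i=1}^n\{l(X_i)-El(X)\}+o_p(n^{-1/2})$, *and*

$$\sqrt n\,(\mu_n(p)-\mu_F(p))\xrightarrow{d}N_d\big(0,\operatorname{Cov}(l(X))\big).$$

2) $\displaystyle\Sigma_n(p)-\Sigma_F(p)=\frac1n\sum_{i=1}^n\{k(X_i)-Ek(X)\}+o_p(n^{-1/2})$, *and*

$$\sqrt n\,\operatorname{vec}(\Sigma_n(p)-\Sigma_F(p))\xrightarrow{d}N_{d^2}\big(0,\operatorname{Cov}(\operatorname{vec}k(X))\big).$$

**Remark.** The two derivatives must exist for the statement to have a meaning. They do exist if $f_D(a)=F_D^{(1)}(a)>0$, which the proof in [10] assumes. Indeed, let $\kappa(u)=-\frac{\partial r}{\partial\alpha}(a,u)\ge0$. On $I(\alpha)\triangle C$ the depth lies between $\alpha$ and $a$. So for continuous $g$, polar coordinates give, as $\alpha\to a$,

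$$F[g\,w(D)(1_{I(\alpha)}-1_C)]=(a-\alpha)\Big\{w(a)\int g(b_u)m(u)\kappa(u)\,du+o(1)\Big\}.$$

Take $\alpha=\alpha(q)$ and divide by $q-p=(a-\alpha(q))(f_D(a)+o(1))$. This shows that the numerator and denominator of $\theta_h$ are differentiable at $p$.

The next result is not used in the proof of Theorem 1. It shows that (2) is automatic when the depth process converges weakly.

**Proposition 1.** *In the setting of Section 2, suppose that (C₁) holds and that $\sqrt n(D_n-D)$ converges weakly in $\ell^\infty(\mathbb R^d)$ to a tight limit. Suppose also that $\partial r/\partial\alpha$ is continuous and that the expansion in (C₂) holds at $\alpha=a$ for each fixed $u$. Then (2) holds.*

## Appendix: Proofs of Main Results

Below, $K$ is a nonrandom constant that may change from line to line. Relations involving the sample are asserted on events whose probability tends to one.

Besides the classical central limit and Glivenko-Cantelli theorems, the proof of Theorem 1 quotes one fact. A Donsker class of sets remains Donsker after multiplication by a bounded measurable function $g$, and its empirical process is then asymptotically equicontinuous [14, Example 2.10.10 and Section 2.1.2]. Hence, whenever $\delta_n=o_p(1)$,

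$$\sup\{|\nu_n[g(1_A-1_B)]|:A,B\in\mathcal D,\ F(A\triangle B)\le\delta_n\}=o_p(1).\tag{4}$$

The definition of $\varepsilon_n$ gives

$$I(\alpha+\varepsilon_n)\subset I_n(\alpha)\subset I(\alpha-\varepsilon_n).\tag{5}$$

The radii are ordered in the same way. Therefore, for all $u$ and all $\alpha$ near $a$,

$$|r_n(\alpha,u)-r(\alpha,u)|\le K\varepsilon_n,\qquad |r(\alpha,u)-\rho(u)|\le K|\alpha-a|.\tag{6}$$

We note two consequences for the kernels.

(a) Each of $|\nu_n\varphi(x,\cdot)|$ and $|\nu_n\psi_u|$ is at most $K\sqrt n\,\varepsilon_n+o_p(1)$. By (1), the normal limit laws of $\nu_n\varphi(x,\cdot)$ and $\nu_n\psi_u$ form a tight family, so their variances are bounded in $x$ and $u$. Thus the integrals of the kernels used below lie in $L^2(F)$, and they commute with $\nu_n$ by Fubini's theorem.

(b) Recall that $\kappa(u)=-\frac{\partial r}{\partial\alpha}(a,u)$. If $\kappa(u)>0$, then $r(\cdot,u)$ is strictly decreasing near $a$, and so $D(r(\alpha,u)u)=\alpha$ there. If $\kappa(u)=0$, then (5) makes the left side of (2) $o_p(1)$, and taking $\alpha_n=a$ shows that $\psi_u=0$ almost everywhere. In both cases, $w(D(b_u))$ may be replaced by $w(a)$ in (3).

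**Lemma 1.** *Assume the setting of Section 2 and (C₁)–(C₄), read as in (1) and (2). Let $g:\mathbb R^d\to\mathbb R$ be continuous, and let $v$ be continuously differentiable on an open interval containing $[a,\alpha^*]$. For every nonrandom sequence $\alpha_n\to a$,*

$$\sqrt n\,\big\{F_n[g\,v(D_n)1_{I_n(\alpha_n)}]-F[g\,v(D)1_{I(\alpha_n)}]\big\}=\nu_nL_{g,v}+o_p(1),\tag{7}$$

*where*

$$L_{g,v}=g\,v(D)1_C+\int_C g(y)v^{(1)}(D(y))\varphi(y,\cdot)\,dF(y)+v(a)\int_{S^{d-1}}g(b_u)m(u)\psi_u\,du.$$

**Proof.** By (5), all the regions in (7) lie in the bounded set $I(a/2)$, so we may assume that $g$ is bounded. Put

$$e_{n,\beta}=g\,(1_{I_n(\beta)}-1_{I(\beta)}),\qquad H_n=\int_{\alpha_n}^\infty v^{(1)}(\beta)\,e_{n,\beta}\,d\beta.$$

Since $v(t)=v(\alpha_n)+\int_{\alpha_n}^t v^{(1)}(\beta)\,d\beta$, we have

$$g\,v(D_n)1_{I_n(\alpha_n)}-g\,v(D)1_{I(\alpha_n)}=v(\alpha_n)e_{n,\alpha_n}+H_n.$$

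The left side of (7) is therefore

$$\nu_n[g\,v(D)1_{I(\alpha_n)}]+\sqrt n\,FH_n+v(\alpha_n)\sqrt n\,Fe_{n,\alpha_n}+\nu_n[v(\alpha_n)e_{n,\alpha_n}+H_n].$$

We show that the first three terms give the three parts of $\nu_nL_{g,v}$ and that the fourth is negligible.

i) Since $F(I(\alpha_n)\triangle C)\to0$, Chebyshev's inequality shows that the first term is $\nu_n[g\,v(D)1_C]+o_p(1)$.

ii) We have $H_n(x)=g(x)\int_{D(x)}^{D_n(x)}v^{(1)}(\beta)1_{\{\beta\ge\alpha_n\}}\,d\beta$. Outside the set $E_n=\{|D-a|\le\varepsilon_n+|\alpha_n-a|\}$, the indicator in this integral equals $1_C(x)$. Uniform continuity of $v^{(1)}$ gives, uniformly in $x$,

$$|H_n-g\,v^{(1)}(D)1_C\,(D_n-D)|\le\varepsilon_n\{o_p(1)+K1_{E_n}\}.$$

As $F(E_n)=o_p(1)$, it follows from (1), (C₁) and (a) that

$$\sqrt n\,FH_n=\nu_n\int_C g(y)v^{(1)}(D(y))\varphi(y,\cdot)\,dF(y)+o_p(1).$$

iii) By star-shapedness and (6), $e_{n,\alpha_n}$ vanishes outside a fixed compact neighborhood of $\partial C$ on which $f$ is continuous. In polar coordinates,

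$$\sqrt n\,Fe_{n,\alpha_n}=\int_{S^{d-1}}Y_n(u)\,du,\qquad Y_n(u)=\sqrt n\int_{r(\alpha_n,u)}^{r_n(\alpha_n,u)}g(su)f(su)s^{d-1}\,ds.$$

Let $R_n(u)=Y_n(u)-g(b_u)m(u)\nu_n\psi_u$, with $R_n=0$ on the exceptional event. For each $u$, continuity of the integrand and (2) give $R_n(u)=o_p(1)$. Also $|R_n(u)|\le K(\sqrt n\,\varepsilon_n+|\nu_n\psi_u|)$ by (6), so $\int R_n^2\,du=O_p(1)$ by (1) and (a). For every $M>0$,

$$\int|R_n|\,du\le\int\min(|R_n|,M)\,du+\frac1M\int R_n^2\,du.$$

The first integral on the right has expectation tending to zero, by bounded convergence. Since $M$ is arbitrary, $\int|R_n|\,du=o_p(1)$. With (a) and $v(\alpha_n)\to v(a)$, this gives the third part of $\nu_nL_{g,v}$.

iv) By (5), $F(I_n(\beta)\triangle I(\beta))\le F(|D-\beta|\le\varepsilon_n)$. This is $o_p(1)$ uniformly in $\beta$, because $F_D$ is uniformly continuous. So (C₃) and (4) yield

$$\sup_{0<\beta<\alpha^*}|\nu_ne_{n,\beta}|=o_p(1).$$

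This disposes of $e_{n,\alpha_n}$ and, by Fubini's theorem, of the levels $\beta<\alpha^*$ in $H_n$. The levels $\beta\ge\alpha^*$ contribute a function bounded by $K\varepsilon_n1_{I(\alpha^*-\varepsilon_n)}$. Its $\nu_n$-integral is at most

$$K\sqrt n\,\varepsilon_n\,(F_n+F)(I(\alpha^*-\varepsilon_n))$$

in absolute value. This is $o_p(1)$ by (1), the continuity of $F_D$, and the Glivenko-Cantelli theorem for the variables $D(X_i)$. □

**Proof of Theorem 1.** Let $h$ be an entry of $x$ or of $xx'$. Put

$$g=h-\theta_h(p),\qquad c=l_0(p)\theta_h^{(1)}(p),\qquad Z_n=\nu_nL_{1,1}.$$

We know that $F(C(q))=q$. Since $l_0$ is continuous at $p$, we also have, as $q\to p$,

$$F[g\,w(D)1_{C(q)}]=l_0(q)\{\theta_h(q)-\theta_h(p)\}=c\,(q-p)+o(|q-p|).$$

Consider the regions $B_n(t)=I_n(\alpha(p+t/\sqrt n))$, which increase with $t$. For each fixed $t$, Lemma 1 applied to the pairs $(1,1)$ and $(g,w)$ gives

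$$\begin{aligned}N_n(t)&:=\sqrt n\,\{F_n(B_n(t))-p\}=Z_n+t+o_p(1),\\T_n(t)&:=\sqrt n\,F_n[g\,w(D_n)1_{B_n(t)}]=\nu_nL_{g,w}+ct+o_p(1).\end{aligned}\tag{8}$$

Fix $\eta>0$, and let $t_n^-=\eta\lfloor-Z_n/\eta\rfloor-\eta$ and $t_n^+=t_n^-+3\eta$. Then

$$-2\eta<Z_n+t_n^-\le-\eta,\qquad \eta<Z_n+t_n^+\le2\eta.$$

The variables $t_n^\pm$ are bounded in probability and take values in $\eta\mathbb Z$. Up to an arbitrarily small probability, they therefore lie in a fixed finite set. Hence (8) also holds at $t=t_n^\pm$.

In particular, $F_n(B_n(t_n^-))<p<F_n(B_n(t_n^+))$. The sample inner regions are nested, and $C_n(p)$ is the smallest one with $F_n$-mass at least $p$. Consequently,

$$B_n(t_n^-)\subset C_n(p)\subset B_n(t_n^+).\tag{9}$$

On $B_n(t_n^+)$ we have $|g\,w(D_n)|\le K$, with $K$ independent of $\eta$. So

$$\big|\sqrt n\,F_n[g\,w(D_n)1_{C_n(p)}]-T_n(t_n^-)\big|\le K\{N_n(t_n^+)-N_n(t_n^-)\}=3K\eta+o_p(1).$$

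By (8), $T_n(t_n^-)$ is within $2|c|\eta+o_p(1)$ of $\nu_nL_{g,w}-cZ_n$. Since $\eta$ is arbitrary,

$$\sqrt n\,F_n[g\,w(D_n)1_{C_n(p)}]=\nu_n(L_{g,w}-cL_{1,1})+o_p(1).\tag{10}$$

For the denominator, note that $C_n(p)$ and $B_n(0)$ are nested, and both have $F_n$-mass $p+o_p(1)$ by (8) and (9). Lemma 1 for the pair $(1,w)$ then gives

$$F_n[w(D_n)1_{C_n(p)}]=F_n[w(D_n)1_{B_n(0)}]+o_p(1)=l_0(p)+o_p(1),$$

where $l_0(p)>0$ by (C₅). By (b), $L_{g,w}-cL_{1,1}=l_0(p)\Lambda_h$ almost everywhere. Dividing (10) by the denominator, we obtain

$$\sqrt n\,\{\theta_{h,n}(p)-\theta_h(p)\}=\nu_n\Lambda_h+o_p(1).$$

Entry by entry, this is the representation of $\mu_n(p)$ with kernel $l$ and of $\Delta_n(p)$ with kernel $\tilde k$. Finally, omitting the argument $p$,

$$\Sigma_n-\Sigma_F=(\Delta_n-\Delta_F)-\mu_F(\mu_n-\mu_F)'-(\mu_n-\mu_F)\mu_F'-(\mu_n-\mu_F)(\mu_n-\mu_F)'.$$

The last term is $O_p(n^{-1})$, which gives the representation with kernel $k$. Both $l$ and $k$ are square integrable by (a), so the central limit theorem completes the proof. □

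**Proof of Proposition 1.** Fix $u$, and write $\kappa=\kappa(u)$ and $\rho=\rho(u)$. Observation (b) uses the expansion in (C₂) only at $\alpha=a$, and it settles the case $\kappa=0$.

Let $\kappa>0$ and put $\phi_s=\kappa\varphi(su,\cdot)$. By (b), $s\mapsto D(su)$ is continuously differentiable near $\rho$, with derivative $-1/\kappa$ at $\rho$. Take nonrandom sequences $\alpha_n\to a$ and $t_n\to t$. Set $s_n=r(\alpha_n,u)+t_n/\sqrt n$, and let $\xi_n$ be the left side of (2). Star-shapedness gives $(D_n(s_nu)-\alpha_n)(r_n(\alpha_n,u)-s_n)\ge0$. Multiplying by $\kappa n$ and using (C₁), we get

$$\{\nu_n\phi_{s_n}-t+o_p(1)\}(\xi_n-t_n)\ge0.\tag{11}$$

By the assumed weak convergence, the centered class $\{\phi_s\}$ is Donsker, hence totally bounded in $L^2(F)$ [14, Section 2.1.2]. Let $\phi$ be the limit of $\phi_s$ along a strictly monotone sequence $s\to\rho$. Apply (11) along this sequence with $\alpha_n=a$ and sample sizes $n=\lceil(s-\rho)^{-2}\rceil$, so that $t=1$ or $t=-1$. The normal limit $(V,W)$ of $(\nu_n\phi,\nu_n\psi_u)$ then satisfies $(V-t)(W-t)\ge0$ almost surely.

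The support of $(V,W)$ is a linear subspace. Each of its points $(y,z)$ thus satisfies $(\lambda y-t)(\lambda z-t)\ge0$ for all real $\lambda$, so the discriminant $t^2(y-z)^2$ vanishes. Hence $V=W$ and $\phi=\psi_u$. By total boundedness, $\phi_s\to\psi_u$ in $L^2(F)$ as $s\to\rho$ with $s\ne\rho$.

Now let $\alpha_n\to a$ be arbitrary. For each $t$, choose $t_n\to t$ with $s_n\ne\rho$. Then (11) holds with $\psi_u$ in place of $\phi_{s_n}$. The sequence $(\nu_n\psi_u,\xi_n)$ is tight by (1) and (6). Any subsequential limit $(W,\xi)$ satisfies, almost surely, $(W-t)(\xi-t)\ge0$ for all rational $t$. This forces $\xi=W$, which proves (2). □
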